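\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\score}{\mathtt{score}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pdim}{\operatorname{Pdim}}

\title{Learning to Branch by Counting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound often selects its branching variable by a weighted combination of scoring rules. Balcan, Dick, Sandholm, and Vitercik proved that the weights can be learned from few examples: for two path-wise rules and $n$ binary variables, the resulting cost functions have pseudo-dimension $O(n^2)$. We prove this theorem by counting the paths that can occur in a search tree. The proof takes half a page, uses no outside result, and gives the stronger bound $2n\log_2(2n)$, which is optimal up to a constant factor under the theorem's hypotheses. We also give short proofs of their two companion theorems, the bound for arbitrary scoring rules and the impossibility of tuning over a fixed grid of weights.
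\end{abstract}

\section{Introduction}

The running time of an integer programming solver depends heavily on which variables it branches on. Many rules for scoring the variables are available, and a user who solves similar problems every day can try to learn a good mixture of them from past instances. The difficulty is that the search tree is a discontinuous function of the mixing weights. One changed decision near the root can alter everything below it, and can also alter which nodes are pruned elsewhere.

Balcan, Dick, Sandholm, and Vitercik~\cite{BDSV18} showed that learning is possible nonetheless. Their main sample complexity theorem \cite[Theorem~3.7]{BDSV18} concerns \emph{path-wise} rules, whose scores at a node depend only on the path from the root to that node. It says that mixtures of two such rules have pseudo-dimension $O(n^2)$, for any cost determined by the search tree. Their proof has four parts. It introduces an auxiliary algorithm that never prunes by bound, partitions the weights for that algorithm by induction on depth, embeds the true search tree in the auxiliary one, and finally compares two runs of the true algorithm.

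We replace the first three parts by one count. An edge of a search tree has one of $2n$ labels, so at most $(2n)^t$ paths of length $t$ occur in all search trees for an instance taken together. At the end of a given path, two variables exchange rank at no more than one value of the weight. We cut the parameter interval at all of these values, without asking which paths the algorithm visits. Since the list of paths does not depend on the weight, pruning needs no separate treatment. The bound also improves to $O(n\log n)$, because we add over paths where the earlier proof multiplies over levels. The complete argument is Lemma~\ref{lem:paths} and Theorem~\ref{thm:main}.

We also reprove the other two principal theorems of~\cite{BDSV18}. The bound for $d$ arbitrary rules follows from the same argument together with Sauer's lemma. For the theorem that every fixed grid of weights can be exponentially bad, we use a product of triangles, in which the relevant scores can be read off from three vertices.

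\subsection{Related work}

The closest work is~\cite{BDSV18}. Our comparisons and theorem numbers refer to its arXiv version; we have not checked the full text of the journal version~\cite{BDSV24}. Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV22} extend the path-wise theorem to node and cut selection. They keep the auxiliary algorithm, the induction on depth, and the embedding, and their bound is quadratic in the depth. The bounds in~\cite{BPSV21,CB25} apply to arbitrary rules but grow with the size of the tree, so they do not imply the path-wise theorem. We know of no earlier proof of that theorem by a direct count of paths.

Cutting a parameter interval wherever two possible scores cross is the method that Gupta and Roughgarden~\cite{GR17} used for greedy heuristics. Our observation is that it applies directly to tree search once scores are indexed by paths. Sakaue and Oki~\cite{SO22} likewise analyze best-first search through the order of its scores. The comparison of two runs and the passage from intervals to pseudo-dimension are as in~\cite{GR17,BDSV18}.

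Our impossibility proof keeps the plan of~\cite{BDSV18}, in which a part of the instance that is quick to refute competes for the top score with a part that wastes time. They build two families from Jeroslow's instance~\cite{J74} and follow the LP solutions of each through a separate induction. We use one family made of independent blocks. Products of small blocks are an established source of large search trees~\cite{BCDJ,SDM24,CB26}. In particular, Cheng and Basu~\cite{CB26} prove other forms of exponential sensitivity to scores. Our triangles also resemble the extended formulation of Bodur, Dash, and G\"unl\"uk, which Dey et al.~\cite{DDMS21} use to study strong branching.

\section{Tree search}

\subsection{Mixed integer linear programs}

A mixed integer linear program (MILP) maximizes $c^\top x$ subject to linear constraints, with $n\ge2$ of its variables required to lie in $\{0,1\}$. Its LP relaxation lets those variables range over $[0,1]$.

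Branch-and-bound (B\&B) grows a tree whose root is the input MILP. In each iteration, a \emph{node selection policy} picks an unfathomed leaf and a \emph{variable selection policy} picks a binary variable $x_i$. The leaf receives two children, whose edges are labeled by the added constraints $x_i=0$ and $x_i=1$. A child is \emph{fathomed} if its relaxation is infeasible, if its LP optimum is feasible for the MILP, or if its LP value is no better than a feasible solution already found. The search ends when all leaves are fathomed.

\subsection{Variable selection in MILP tree search}

\begin{definition}[Scoring rule]
A scoring rule assigns a real number $\score(\tree,Q,i)$ to a partial search tree $\tree$, a leaf $Q$, and a variable $x_i$ not yet branched on above $Q$. B\&B branches on the candidate variable with the highest score.
\end{definition}

The candidates may be all variables not yet branched on above $Q$, or only those that are fractional in the LP optimum at $Q$. Both conventions appear in~\cite{BDSV18}, and our proofs hold for both. That paper leaves ties unspecified; we break them toward the lowest index. Our sample complexity bounds hold for any tie-breaking rule determined by the current tree and the set of tied candidates.

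\paragraph{Linear scoring rule.} The two \emph{drops} of a variable at a node are the decreases in LP value caused by fixing it to $0$ and to $1$. As in~\cite{BDSV18}, an infeasible child is assigned a fixed drop $B>\|c\|_1$. The linear scoring rule with parameter $\mu\in[0,1]$ is
\[
\mu\cdot(\text{smaller drop})+(1-\mu)\cdot(\text{larger drop}).
\]

\section{Guarantees for data-driven learning to branch}

\subsection{Problem statement}

Given two scoring rules, write $\score_\mu=\mu\,\score_1+(1-\mu)\,\score_2$. All other components of B\&B are fixed and deterministic, and do not depend on $\mu$. A cost function $\cost(Q,\score)$ is \emph{tree-constant} if it is determined by the instance $Q$ and the tree that B\&B builds for it. Tree size is an example. We wish to choose $\mu$ from sample instances, so we study the class
\[
\cC=\{\cost(\cdot,\score_\mu):\mu\in[0,1]\}.
\]

\begin{definition}[Pseudo-dimension]
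A class of real-valued functions \emph{shatters} $Q_1,\dots,Q_m$ if there are targets $r_1,\dots,r_m$ such that $(\mathbf 1[f(Q_\ell)>r_\ell])_{\ell=1}^m$ takes all $2^m$ values as $f$ ranges over the class. The pseudo-dimension, $\pdim$, is the largest size of a shattered set.
\end{definition}

If costs lie in $[0,\kappa]$, then $O\big((\kappa/\epsilon)^2(\pdim(\cC)+\log(1/\delta))\big)$ independent samples suffice, with probability $1-\delta$, to estimate every expected cost within $\epsilon$~\cite{P84,LLS01}. This standard fact is the reason to bound $\pdim(\cC)$. It is not used in our proofs.

\subsection{Impossibility results for data-independent approaches}

We first show that the good weights can be confined to any prescribed interval, so that a grid chosen in advance can miss all of them. Theorem~3.1 of~\cite{BDSV18} states this for $\frac13<a<b<\frac12$ and even $n\ge6$, with tree sizes $O(1)$ and $\Omega(2^{(n-9)/4})$. Section~\ref{sec:sample} does not depend on this section.

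\begin{theorem}\label{thm:grid}
Let $0\le a<b\le1$ and $n\ge5$. There are infinitely many distributions over MILPs with $n$ variables, all binary, for which B\&B with the linear scoring rule and any node selection policy behaves as follows. If $\mu\in(a,b)$, the tree has $7$ nodes with probability $1$. If $\mu\in[0,1]\setminus(a,b)$, its expected size is at least $2^{(n-4)/2}$.
\end{theorem}

Let $k=\lfloor(n-3)/2\rfloor$. The variables, in order, are $x_1,\dots,x_{k+1}$, then $z_1,\dots,z_{k+1}$, then one or two variables $w_\ell$ that bring the total to $n$. Given numbers $0<p_j<q_j$, consider the binary program
\begin{equation}\label{eq:ip}
\begin{array}{lll}
\text{maximize}&\sum_{j=1}^{k+1}\big((q_j-p_j)x_j+\tfrac12(p_j+q_j)z_j\big)\\[3pt]
\text{subject to}&z_j\le2x_j,\quad z_j\le2(1-x_j)&\text{for all }j,\\[3pt]
&-z_{k+1}\le2w_\ell-1\le z_{k+1}&\text{for all }\ell.
\end{array}
\end{equation}
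Block $j$ consists of $x_j$ and $z_j$, and the last block also contains the $w_\ell$. No constraint joins two blocks. Put $s_j=\mu p_j+(1-\mu)q_j$.

\begin{lemma}\label{lem:triangles}
Suppose $s_1=\dots=s_k$. If $\mu>0$ and $s_1<s_{k+1}$, the tree for~\eqref{eq:ip} has $7$ nodes. If $s_1\ge s_{k+1}$, it has at least $2^{k+1}$ nodes.
\end{lemma}

\begin{proof}
Fixing $x_{k+1}$ to $0$ or $1$ forces $z_{k+1}=0$ and $w_\ell=\frac12$. So the program has no binary solution, and a node is fathomed exactly when its relaxation is infeasible.

Call a block \emph{untouched} at an LP-feasible node if none of its variables has been branched on above that node. In an untouched block, $(x_j,z_j)$ ranges over the triangle with vertices $(0,0)$, $(1,0)$, and $(\frac12,1)$. These have objective values $0$, $q_j-p_j$, and $q_j$. Hence $x_j=\frac12$ in every LP optimum, and $x_j$ is a candidate with drops $p_j,q_j$ and score $s_j$. The drops of $z_j$ are $0,p_j$, and in the last block those of $w_\ell$ are $0,0$. Thus $x_j$ strictly outscores the rest of an untouched block.

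If $\mu>0$ and $s_1<s_{k+1}$, the root branches on $x_{k+1}$. In either child, $w_1$ is a candidate with two infeasible children and score $B$. A variable with a feasible child has a drop of at most $\|c\|_1<B$, so its score is less than $B$. Each child of the root therefore receives two infeasible children, for a total of $7$ nodes.

If $s_1\ge s_{k+1}$, fix $\sigma\in\{0,1\}^k$. Walk down from the root along the edges $x_j=\sigma_j$ and $z_j=0$, for $j\le k$, until a node branches on the last block. Every node on this walk is LP-feasible, so it is not a leaf, and the walk reaches such a node. No block $j\le k$ is untouched there, since $x_j$ would have been preferred to every variable of the last block. The first variable branched on in block $j$ is always $x_j$, so this node fixes $(x_1,\dots,x_k)=\sigma$. We obtain $2^k$ distinct nodes with two children each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
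For any $\gamma\ge1$, give the last block $(p_{k+1},q_{k+1})=\gamma(2,4)$. Define two instances by giving all the other blocks the following parameters:
\[
\begin{array}{lll}
Q_a:&(p_j,q_j)=\gamma(1+a,\,4+a),&\text{so that }s_1-s_{k+1}=\gamma(a-\mu);\\[2pt]
Q_b:&(p_j,q_j)=\gamma(3-b,\,4-b),&\text{so that }s_1-s_{k+1}=\gamma(\mu-b).
\end{array}
\]
Draw each with probability $\frac12$. If $\mu\in(a,b)$, both differences are negative, and both trees have $7$ nodes by Lemma~\ref{lem:triangles}. Otherwise one difference is nonnegative, and the expected size is at least $2^k\ge2^{(n-4)/2}$. Different values of $\gamma$ give different distributions.
\end{proof}

The tie-breaking rule matters here only when $\mu$ equals $a$ or $b$.

\subsection{Sample complexity guarantees}\label{sec:sample}

\subsubsection{Path-wise scoring rules}

We now prove the main theorem.

\begin{definition}[Path-wise scoring rule~\cite{BDSV18}]
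A scoring rule is path-wise if $\score(\tree,Q,i)=\score(P,Q,i)$ whenever $P$ is the path in $\tree$ from the root to $Q$. We write this value as $\score(P,i)$.
\end{definition}

\begin{lemma}\label{lem:paths}
Let $\score_1$ and $\score_2$ be path-wise. For any $m\ge1$ instances with $n$ binary variables, $[0,1]$ can be partitioned into at most $m(2n)^n$ intervals, some of them single points, such that the tree B\&B builds for each instance using $\score_\mu$ is constant on each interval.
\end{lemma}

\begin{proof}
For a fixed instance, a path from the root is determined by its edge labels. So at most $(2n)^t$ paths of length $t$ occur in all of its search trees together. For every such path $P$ and every pair $i<j$ of variables not branched on along $P$, consider the affine function
\[
\mu\longmapsto\score_\mu(P,i)-\score_\mu(P,j).
\]
Such a path has length at most $n-2$, so the $m$ instances give at most
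\[
m\binom n2\sum_{t=0}^{n-2}(2n)^t\ \le\ \frac{m(2n)^n}{4}
\]
functions. Each is identically zero or has at most one root. Cut $[0,1]$ at these roots, making each root a piece of its own. This gives at most $\frac12m(2n)^n+1\le m(2n)^n$ pieces, and on each piece every function has a constant sign in $\{-,0,+\}$.

Now run B\&B on one of the instances with two weights from the same piece. If the runs agree before an iteration, they select the same leaf and have the same candidates. The signs for the path to that leaf agree, so the runs rank the candidates identically, ties included. They therefore branch on the same variable and fathom the same children. Hence the runs agree throughout.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For any two path-wise scoring rules and any tree-constant cost function,
\[
\pdim(\cC)\le2n\log_2(2n).
\]
In particular, $\pdim(\cC)=O(n^2)$.
\end{theorem}

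\begin{proof}
Suppose $m$ instances are shattered. Their costs are constant on each interval of Lemma~\ref{lem:paths}, so $2^m\le m(2n)^n$. The claimed bound is at least $8$, so we may assume $m\ge4$. Then $m\le2^{m/2}$, and hence $2^{m/2}\le(2n)^n$.
\end{proof}

This completes the proof of the main theorem. Counting unvisited paths may seem wasteful, but the next example shows that it loses only a constant factor. The rules and the cost in the example are artificial, and we make no claim of tightness for tree size under standard rules.

\begin{prop}\label{prop:lower}
There are two path-wise rules and a tree-constant cost with $\pdim(\cC)\ge\lfloor\log_2n!\rfloor$.
\end{prop}

\begin{proof}
Let $m=\lfloor\log_2n!\rfloor$. We use the cross-polytope, a standard hard instance (see~\cite{DDMS21}). For $\ell=1,\dots,m$, let $Q_\ell$ maximize $-\ell\sum_iy_i$ over binary $x$ and real $y$, subject to $|x_i-\frac12|\le y_i$ and $\sum_iy_i\le\frac{n-1}2$. Nodes of depth $n$ are infeasible. Every other node is LP-feasible, and its optimum sets all remaining $x_i$ to $\frac12$. So B\&B builds a complete tree of depth $n$, and every remaining variable is always a candidate.

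Assign the interval $(0,1)$ to the path of length zero. Recursively split the interval of a path $P$ into equal open subintervals $J_{P,i}$, one for each remaining variable, and assign $J_{P,i}$ to both extensions of $P$ by $x_i$. If $t$ is the midpoint of $J_{P,i}$, set $\score_1(P,i)=2t-t^2$ and $\score_2(P,i)=-t^2$. Then $\score_\mu(P,i)=\mu^2-(\mu-t)^2$, so $x_i$ wins at $P$ whenever $\mu\in J_{P,i}$. Thus each of the $n!$ variable orders appears on the leftmost path for some $\mu$, in all the $Q_\ell$ at once.

Label the orders with $m$-bit strings, using every string. Let the cost on $Q_\ell$ be the $\ell$th bit of the label of the leftmost path, and let the cost on other instances be $0$. Then $Q_1,\dots,Q_m$ are shattered with targets $\frac12$.
\end{proof}

\subsubsection{General scoring rules}

For $d$ arbitrary rules and a tree-constant cost, let
\[
\cC_d=\{\cost(\cdot,\mu_1\score_1+\dots+\mu_d\score_d):\mu\in[0,1]^d\}.
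\]
The \emph{score table} of an iteration lists, for each candidate $x_i$, the vector $v_i\in\R^d$ of its $d$ scores. In place of cutting an interval, we use a textbook consequence of Sauer's lemma and the fact that homogeneous halfspaces in $\R^d$ have VC dimension $d$ (see~\cite[Chapter~3]{AB99}). If $V\subseteq\R^d$ has at most $h$ elements and $h\ge d$, then the set $\{v\in V:\mu^\top v\ge0\}$ takes at most $(eh/d)^d$ values as $\mu$ ranges over $\R^d$.

\begin{theorem}\label{thm:tables}
Suppose that on each instance, at most $N$ score tables occur over all $\mu$ and all iterations, where $N\ge1$. Then $\pdim(\cC_d)\le2d\log_2(en^2N)$.
\end{theorem}

\begin{proof}
Suppose $m=ud$ instances are shattered. We may assume $u\ge4$. Let $V$ consist of the differences $v_i-v_j$ over all ordered pairs of candidates in all of their tables, so $|V|\le mn^2N$. The set $\{v\in V:\mu^\top v\ge0\}$ determines the ranking of the candidates in every table. As in Lemma~\ref{lem:paths}, it therefore determines all $m$ trees. So $2^m\le(emn^2N/d)^d$, that is, $2^u\le eun^2N$. Since $u\le2^{u/2}$, we get $2^{u/2}\le en^2N$.
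\end{proof}

\begin{cor}\label{cor:general}
The following bounds hold.
\begin{enumerate}
\item If the rules are path-wise, then $\pdim(\cC_d)=O(dn\log n)$.
\item If the candidates and scores depend only on the instance and the partial assignment at the node, then $\pdim(\cC_d)=O(dn)$.
\item If the rules are arbitrary and trees are limited to $\bar\kappa$ nodes, then $\pdim(\cC_d)=O(d\bar\kappa\log n)$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case a path determines the table, so $N=(2n)^n\ge\sum_{t<n}(2n)^t$ suffices. In the second a partial assignment determines it, so $N=3^n$ suffices. In the third, the state of the search is determined by the sequence of variables selected so far, so $N=n^{\bar\kappa}\ge\sum_{t<\bar\kappa}n^t$ suffices.
\end{proof}

Part~3 implies the bound $O(d\bar\kappa\log n+d\log d)$ of \cite[Theorem~3.9]{BDSV18}. The count of variable sequences is taken from that paper, and Cheng and Basu~\cite{CB25} have already removed the term $d\log d$.

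\section{Constraint satisfaction problems}

The proof of Theorem~\ref{thm:tables} uses nothing about linear programming. Consider tree search over $n$ variables with at most $D$ values each, where branching creates one child per value. Node selection and fathoming may depend on the whole current tree, provided that they do not depend on $\mu$. An edge now has at most $Dn$ possible labels, so path-wise rules produce at most $(Dn)^n$ tables. This gives $\pdim(\cC_d)=O(dn\log(Dn))$. Part~3 of Corollary~\ref{cor:general} holds unchanged. These bounds cover the general tree search model of~\cite{BDSV18}, which includes constraint satisfaction.

\section{Conclusions}

The sample complexity of learning to branch is controlled by the number of score comparisons that the search could ever make. For path-wise rules these can be listed in advance, and counting them gives the optimal worst-case order $n\log n$ for the pseudo-dimension of two-rule mixtures. We have not determined the pseudo-dimension of tree size under the linear scoring rule, which may be smaller than our upper bounds.

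\end{document}
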